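# Identification of the Decay Rate of Impulse Response Functions for Multivariate Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The impulse response function of a nonlinear model is a random path. We ask what the distribution of the observations reveals about the exponential rate at which this path dies out. We consider a stationary diffusion with as many shocks as series, so that the shocks are identified up to a rotation depending on the state. We derive the identified set of the rate in every dimension, up to its endpoints. It is a point for one series, a bounded interval for two series, and a half-line for three series or more. The endpoints are stationary means of the extreme eigenvalues of an identified quadratic form. Every interior value is attained by a rotation that is uniformly as close to the identity as we wish. We deduce a necessary and sufficient condition for point identification, and show that some processes amplify shocks under all their representations.

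**Keywords:** Nonlinear Impulse Response Function, Diffusion Process, Local Rotation, Lyapunov Exponent, Partial Identification, Sharp Bounds.

**JEL Codes:** C01, C32.

## 1 Introduction

In a Gaussian structural VAR model, the shocks are identified up to a constant rotation. This rotation has no effect on the persistence of the system, which is given by the largest autoregressive root. The objective of this paper is to find what remains of this property in a nonlinear framework.

Gouriéroux and Lee (2025) define the Impulse Response Function (IRF) as the difference between a shocked path and a baseline path that receive the same future innovations. They stress that this IRF is stochastic and that local orthogonal transformations make the innovations nonunique. They also note that the dependence on the time unit can be avoided by writing the structural model in continuous time. These three points together raise a question. In a diffusion model whose shocks are known only up to a local rotation, *which rates of decay of the stochastic IRF are compatible with the data?*

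The answer depends on the number $n$ of series. We construct two identified numbers $\underline\lambda\le\overline\lambda$ such that the closure of the identified set of the rate is
$$\{\underline\lambda\}\ \text{ if } n=1,\qquad [\underline\lambda,\overline\lambda]\ \text{ if } n=2,\qquad [\underline\lambda,+\infty)\ \text{ if } n\ge3 .$$
The existence of bounds is not obvious, since the rotation can vary arbitrarily fast with the state. Their sharpness is the main part of the proof.

The rate is a top Lyapunov exponent. Econometricians have estimated it to test for chaos, under the identifying restriction of an additive noise [Nychka et al. (1992), Shintani and Linton (2004)]. A separability restriction also reduces the identification issue to a constant rotation in Duffy and Mavroeidis (2026), who contrast this with the state dependent rotations of regime switching models. It is known that the transition of a process does not determine its exponents [Baxendale (1986)], and that ergodicity does not make paths with common innovations converge [see Doukhan and Truquet (2026)].

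The closest work is Elworthy, Le Jan and Li (1997, Section 4). They compute the growth of the derivative of a stochastic flow in geometric terms, and we start from their formula. Their bounds concern a given equation, as do those of Bedrossian, Blumenthal and Punshon-Smith (2022). Arnold, Crauel and Wihstutz (1983) minimize the exponent of a linear system by adding noise, which changes the distribution of the process. To our knowledge, the range of the exponent over the invertible representations of a fixed diffusion has not been derived before.

Section 2 introduces the framework. Section 3 gives the identified set and examples. Section 4 considers point identification and finite shocks. Section 5 examines the roles of the universe, of the time unit and of the number of shocks. Section 6 concludes. The main proofs are in the appendix.

## 2 Diffusion Framework and Decay Rate

### 2.1 Representations of a Diffusion Process

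Let us consider the process on $\mathbb R^n$:
$$dy_t=m(y_t)\,dt+D(y_t)\,dW_t, \tag{2.1}$$
where $W$ is a standard $n$-dimensional Brownian motion.

**Assumption 1.** The functions $m$ and $D$ are smooth ($C^\infty$), and $D(y)$ is invertible. The process does not explode and has a stationary distribution $\pi$.

**Assumption 2.** The entries of $m$, $D$, $D^{-1}$ and their derivatives up to order two have moments of all orders under $\pi$.

Then $\pi$ is unique, it has a smooth positive density, and the stationary process is mixing. The distribution of the process is equivalent to the pair $(m,\Sigma)$, with $\Sigma=DD'$, which we treat as known. It is unchanged when $D$ is replaced by $\sigma=DQ$, with $Q(y)$ orthogonal.

We measure a deviation $v$ from the state $y$ by the Mahalanobis norm $|v|$, associated with $\langle v,w\rangle=v'\Sigma(y)^{-1}w$. For a linear map, $|\cdot|$ is the corresponding Hilbert–Schmidt norm. The Euclidean norm and its operator norm are denoted $\|\cdot\|$.

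The scalar product $\langle\cdot,\cdot\rangle$ is an identified Riemannian metric. We denote by $\nabla$, $\Delta$ and $\mathrm{Ric}$ its Levi-Civita derivative, its Laplacian and its Ricci curvature. The generator of (2.1) can be written $L=\frac12\Delta+b$, for an identified vector field $b$. When $\Sigma$ is constant, $\nabla$ is the usual derivative, $\mathrm{Ric}=0$ and $b=m$.

The columns $X_1,\dots,X_n$ of $\sigma$ are orthonormal for this metric. Therefore, the linear map
$$\Omega_\sigma(v):X_i\mapsto\nabla_vX_i,\quad i=1,\dots,n,$$
is skew-symmetric. It describes how the shocks rotate when the state moves in direction $v$.

**Definition 1.** A representation is a smooth $n\times n$ matrix function $\sigma$ such that $\sigma\sigma'=\Sigma$ and $\int\max_{|u|=1}|\Omega_\sigma(u)|^2d\pi<\infty$.

By Assumption 2, $D$ is a representation, and so is $DQ$ whenever the smooth orthogonal function $Q$ has bounded first derivatives.

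### 2.2 Decay Rate of the Impulse Response Function

Let $y_0\sim\pi$. A shock $\delta$ moves the state to $y_0^{(\delta)}=y_0+\sigma(y_0)\delta$. Both paths then follow $dy_t=m\,dt+\sigma\,dW_t$ with the same $W$. We get:
$$IRF(h,\delta)=y_h^{(\delta)}-y_h=J_h\,\sigma(y_0)\delta+o(\delta),$$
where $v_t=J_tv_0$ solves
$$dv_t=\partial_{v_t}m(y_t)\,dt+\partial_{v_t}\sigma(y_t)\,dW_t. \tag{2.2}$$
Here $\partial_v$ denotes the derivative of a function of $y$ in direction $v$.

**Definition 2.** The decay rate of the representation $\sigma$ is
$$\lambda(\sigma)=\lim_{h\to\infty}\frac1h\log M_h,\qquad M_h=\max_{\delta'\delta=1}|J_h\sigma(y_0)\delta|,\quad h=1,2,\dots$$
The identified set $IS(\lambda)$ is the set of its values over all representations.

Small shocks die out if $\lambda<0$, and some are amplified if $\lambda>0$. By stationarity, the Euclidean norm would give the same limit in probability.

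**Remark 1:** The variable $M_h$ is a stochastic analogue of the maximal IRF, which is identified in the linear model [Gouriéroux and Lee (2025), Proposition 5]. The matrix $J_h$ is also the derivative of their Pseudo IRF, in which the shock is applied directly to the state. The conditional mean of the Pseudo IRF is identified. Our results show that its distribution is in general not, once the rotation may depend on the state. Their Proposition 7 has to be read with this qualification.

### 2.3 Effect of a Local Rotation

Let us introduce the identified quadratic form:
$$S(v,v)=\langle\nabla_vb,v\rangle-\tfrac12\mathrm{Ric}(v,v). \tag{2.3}$$
Up to the factor $-1/2$, this is the curvature of Bakry and Émery (1985). We denote by $s_-(y)$ and $s_+(y)$ its minimum and maximum over $|v|=1$, and we set
$$\underline\lambda=\int s_-\,d\pi,\qquad\overline\lambda=\int s_+\,d\pi. \tag{2.4}$$

Let $u_t=v_t/|v_t|$ be the direction of the response, defined up to sign. The pair $(y_t,u_t)$ is a Markov process on $\mathcal Z=\mathbb R^n\times\mathbb P^{n-1}$. We denote by $\mathcal M(\sigma)$ the set of its stationary distributions, and by $P_u$ the orthogonal projector on $u^\perp$.

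**Proposition 1.** *The limit $\lambda(\sigma)$ exists almost surely and is a finite constant. We have*
$$\lambda(\sigma)=\max_{\nu\in\mathcal M(\sigma)}\int q_\sigma\,d\nu,\qquad q_\sigma(y,u)=S(u,u)+\tfrac12\,|P_u\Omega_\sigma(u)P_u|^2. \tag{2.5}$$

**Proof:** See Appendix A.1.

This is the formula of Khasminskii (1967) and Carverhill (1985), and $2q_\sigma$ is the form $H_0$ of Elworthy, Le Jan and Li (1997). What matters here is its expression when there are exactly $n$ shocks. The unidentified term is then the squared norm of a skew-symmetric map on a space of dimension $n-1$. It is nonnegative, and it is zero if $n\le2$.

## 3 The Identified Set

### 3.1 Sharp Bounds

**Proposition 2.** *Under Assumptions 1 and 2:*

1. *If $n=1$, $IS(\lambda)=\{\underline\lambda\}$.*
2. *If $n=2$, $(\underline\lambda,\overline\lambda)\subset IS(\lambda)\subset[\underline\lambda,\overline\lambda]$.*
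3. *If $n\ge3$, $(\underline\lambda,+\infty)\subset IS(\lambda)\subset[\underline\lambda,+\infty)$.*

*Moreover, for any $\epsilon_0>0$, every value in these open intervals is equal to $\lambda(DQ)$ for some $Q$ such that $Q=Id$ outside a compact set and $\sup_y\|Q(y)-Id\|<\epsilon_0$.*

**Proof:** Part 1 and the right-hand inclusions follow from (2.5), since every $\nu\in\mathcal M(\sigma)$ has first marginal $\pi$. For the other statements, see Appendices A.2 to A.5.

The expected IRF depends on the representation only through the impact vector $\sigma(y_0)\delta$. Thus, knowing all the impact vectors up to an arbitrarily small relative error does not improve the bounds. The endpoints themselves may or may not be attained, and we do not characterize when they are.

**Remark 2:** Assumption 2 is needed in full only for the sharpness of $\underline\lambda$ when $n\ge3$. For the other parts of Proposition 2, it is enough that $D$ be a representation and that $s_-$ and $s_+$ be integrable.

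### 3.2 How the Bounds Are Approached

A rotation of small amplitude and high frequency adds to (2.2) a noise that acts on the response, but not on the observed process. This noise can be made very strong everywhere except in one chosen direction $e(y)$. The response is then pinned to that direction. For $n=2$, the rate becomes $\int S(e,e)d\pi$, and $e$ is arbitrary.

For $n\ge3$, pinning activates the second term of (2.5), which has to be made negligible. We pin the response only inside tiny traps, which amounts to resetting its direction at Poisson dates. With suitable oblique axes, the cost of following a field $e$ that turns at a large speed $T$ is of order $T^{4/5}$. Since this is sublinear, $e$ can change abruptly across thin layers at almost no cost. This lets us minimize $q_\sigma(y,\cdot)$ separately at each state.

### 3.3 Examples

**Example 1: Gaussian Process**

Let $dy_t=\Phi y_t\,dt+D\,dW_t$, with $D$ constant and $\Phi$ stable. Then $\underline\lambda$ and $\overline\lambda$ are the extreme eigenvalues of the symmetric part of $D^{-1}\Phi D$. For $n=2$, some representation has a positive rate if and only if $\Phi\Sigma+\Sigma\Phi'$ has a positive eigenvalue. For instance, take
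$$\Phi=\begin{pmatrix}-1&4\\0&-1\end{pmatrix},\qquad D=Id.$$
All constant rotations give $\lambda=-1$, whereas the identified interval has endpoints $-3$ and $1$. For $n\ge3$, every such process has representations with a positive rate.

**Example 2: Independent Sources with Different Dynamics**

Let $\Phi=-\mathrm{diag}(\kappa_1,\kappa_2)$, with $0<\kappa_1<\kappa_2$, and $D=Id$. The identified set contains $(-\kappa_2,-\kappa_1]$. The expected effect of a displacement of the first source always decays at the slow rate $\kappa_1$. Nevertheless, in some representations, all first-order responses decay almost surely at nearly the fast rate $\kappa_2$.

**Example 3: Identified Instability**

For $n\ge3$, the $n$-dimensional torus has a metric with negative Ricci curvature [Lohkamp (1994)]. Let $\Sigma^{-1}$ be its periodic extension to $\mathbb R^n$, $D=\Sigma^{1/2}$ and $b=-\epsilon\,\mathrm{grad}\sqrt{1+\|y\|^2}$. The coefficients and their derivatives are bounded. The stationary density with respect to the Riemannian volume is proportional to $\exp(-2\epsilon\sqrt{1+\|y\|^2})$. For small $\epsilon>0$, (2.3) gives $\underline\lambda>0$. This process is stationary and mixing, and yet all its representations amplify shocks.

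## 4 Point Identification and Finite Shocks

### 4.1 A Condition for Point Identification

For $n=2$, the Ricci curvature is proportional to the metric. Since $s_\pm$ are continuous and $\pi$ has full support, we get the following result.

**Corollary 1.** *The decay rate is point identified if and only if either $n=1$, or $n=2$ and, at every state, $\langle\nabla_ub,u\rangle$ is the same for all unit vectors $u$.*

Let us consider a bivariate model with a common volatility factor, $D(y)=\varsigma(y)Id$ with $\varsigma>0$. Then $b=m$, the Gaussian curvature is $\varsigma^2(\partial_1^2+\partial_2^2)\log\varsigma$, and
$$S(u,u)=\frac{u'\partial_um}{u'u}-L\log\varsigma.$$
The last term has mean zero under $\pi$. Thus the bounds are the means of the two eigenvalues of the symmetrized Jacobian of $m$. The rate is point identified if and only if the drift satisfies the Cauchy–Riemann equations:
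$$\partial_1m_1=\partial_2m_2,\qquad\partial_2m_1=-\partial_1m_2 .$$
In particular, if $m(y)=-\kappa y$, then $\lambda=-\kappa$ for any volatility factor and any local rotation.

### 4.2 Finite Shocks

In the Gaussian case, the bounds also apply to shocks of any magnitude.

**Proposition 3.** *In Example 1, let $\sigma=DQ$ with $Q$ Lipschitz, and let $\delta\ne0$. Almost surely, $\liminf h^{-1}\log\|IRF(h,\delta)\|\ge\underline\lambda$. If $n=2$, we also have $\limsup h^{-1}\log\|IRF(h,\delta)\|\le\overline\lambda$.*

**Proof:** After a linear change of variable, $D=Id$. The difference $z_t=y_t^{(\delta)}-y_t$ never vanishes and solves $dz_t=\Phi z_tdt+C_tdW_t$, with $C_t=Q(y_t^{(\delta)})-Q(y_t)$. With $u=z/\|z\|$, the drift of $\log\|z_t\|$ is
$$u'\Phi u+\frac{\mathrm{Tr}(CC')-2u'CC'u}{2\|z\|^2}.$$
We have $CC'=2Id-O-O'$, where $O=Q(y^{(\delta)})Q(y)'$ has determinant one by continuity of $Q$. Hence the nonzero eigenvalues of $CC'$ have even multiplicities. The second term is therefore nonnegative, and it is zero for $n=2$. The martingale part has bounded volatility and is almost surely $o(h)$. ∎

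We do not claim sharpness for finite shocks.

## 5 Augmented and Discrete Time Models

### 5.1 The Universe

Let us add to the system an independent series $d\zeta_t=-\kappa\zeta_tdt+dW^*_t$, with $\kappa>0$. The form $S$ becomes block diagonal, with the additional eigenvalue $-\kappa$.

**Corollary 2.** *If $n\ge2$, the identified set in the augmented universe is a half-line with left endpoint $\int\min(s_-,-\kappa)\,d\pi$.*

Thus, one unrelated series removes the upper bound of a bivariate system. If it reverts quickly to its mean, it also pushes the lower bound arbitrarily far.

### 5.2 The Time Unit and the Number of Shocks

The continuous time structure is essential for the upper bound. Let $Q(\theta)$ be the plane rotation of angle $\theta$, and consider
$$y_t=\rho y_{t-1}+\eta_t,\qquad\eta_t=Q(ky_{1,t-1})\varepsilon_t,\qquad \varepsilon_t\sim IIN(0,Id),\quad 0<\rho<1.$$
For every $k$, this is the same Gaussian VAR(1) process. It is a sampled diffusion, whose rate is point identified and equal to $\log\rho$ by Section 4.1. However, the Jacobians of the discrete time representation are triangular, with diagonal $(\rho-k\eta_{2,t},\rho)$. Its rate is at least $\mathbb E\log|\rho-k\eta_{2,t}|$, which tends to infinity with $k$.

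The invertibility of the shocks is essential for the lower bound. The scalar process
$$dy_t=-\kappa y_tdt+\cos(ky_t)dW_{1,t}+\sin(ky_t)dW_{2,t}$$
has the same distribution for every $k$, but its rate is $-\kappa-k^2/2$.

## 6 Concluding Remarks

The persistence of a stochastic IRF is in general a structural parameter, which the reduced form only partly identifies. In a diffusion model with invertible shocks, the data always limit how fast shocks can die out. They limit how fast shocks can grow only when there are at most two series. Consequently, with three series or more, a finding of pathwise stability must come from restrictions on the shocks, whereas instability can be implied by the distribution alone. The bounds are stationary means of known functions of $m$, $\Sigma$ and their derivatives. Inference on these bounds, and the joint identified set of all the Lyapunov exponents, remain to be studied.

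## Appendix A: Identification of the Decay Rate

Functions on $\mathcal Z$ are viewed as even functions of $v\ne0$, homogeneous of degree zero. A *test function* is an element of $C_c^\infty(\mathcal Z)$. We set $\ell(y,v)=\log|v|$, and we call *gauge* any function $F=\ell+f$, with $f$ a test function. The generator of $(y_t,v_t)$ is
$$\mathcal L_\sigma F=LF+(\partial_vm)'F_v+\sum_iX_i'F_{yv}\,\partial_vX_i+\frac12\sum_i(\partial_vX_i)'F_{vv}\,\partial_vX_i. \tag{A.1}$$
The lift of a vector field $X$ is $\hat X=(X,\partial_vX)$. Lifting preserves Lie brackets.

We will use the following standard fact [see Jacod and Mémin (1981)]. The set $\mathcal N$ of probabilities on $\mathcal Z$ with first marginal $\pi$ is weakly compact. On this set, $\nu\mapsto\int g\,d\nu$ is continuous whenever $g$ is measurable in $y$, continuous in its second argument, and dominated by a $\pi$-integrable function of $y$. The same continuity holds when the second argument is in $\mathbb R^n$.

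### A.1 Proof of Proposition 1

**(i) Computation of $\mathcal L_\sigma\ell$.**

We have $\mathcal L_\sigma=\hat X_0+\frac12\sum_{i\ge1}\hat X_i^2$, with $X_0=b-\frac12\sum_{i\ge1}\nabla_{X_i}X_i$. Along the flow of $\hat X$, the covariant derivative of $v$ is $\nabla_vX$. With $\mathrm{Rm}$ the curvature tensor, this gives:
$$\hat X|v|^2=2\langle\nabla_vX,v\rangle,\qquad\tfrac12\hat X^2|v|^2=|\nabla_vX|^2+\langle\nabla_v(\nabla_XX),v\rangle-\langle \mathrm{Rm}(v,X)X,v\rangle .$$
By summation, $\mathcal L_\sigma|v|^2=2S(v,v)+|\Omega_\sigma(v)|^2$. The chain rule and the skew-symmetry of $\Omega=\Omega_\sigma(u)$ then give
$$\mathcal L_\sigma\ell=S(u,u)+\tfrac12|\Omega|^2-|\Omega u|^2.$$
Since $|\Omega|^2=2|\Omega u|^2+|P_u\Omega P_u|^2$, we get $\mathcal L_\sigma\ell=q_\sigma$.

**(ii) Existence of the limit.**

Let $y_0\sim\pi$ and $|v_0|=1$, with $(y_0,v_0)$ independent of $W$. By Definition 1, the martingale part of $\log|v_t|$ is square integrable, and $\max_u|q_\sigma|$ is integrable. Hence:
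$$\mathbb E\log|v_h|=\int_0^h\mathbb E\,q_\sigma(y_t,u_t)\,dt. \tag{A.2}$$
By taking $v_0=X_i(y_0)$, $i=1,\dots,n$, we see that $\log M_h$ is integrable, with mean at least $h\underline\lambda$. The sequence $\log M_h$ is subadditive. It is a function of the mixing path $(y_t)$, because $dW=\sigma^{-1}(dy-m\,dt)$. By Kingman's theorem, $h^{-1}\log M_h$ converges almost surely and in mean to a finite constant.

**(iii) The maximum.**

We have:
$$\mathcal M(\sigma)=\Big\{\nu\in\mathcal N:\int\mathcal L_\sigma f\,d\nu=0\text{ for all test functions }f\Big\}. \tag{A.3}$$
Indeed, by Echeverría's theorem, a probability that annihilates the generator on test functions is the marginal of a stationary solution of the martingale problem [Ethier and Kurtz (1986), Theorem 4.9.17]. This problem is well posed, since the coefficients are smooth and there is no explosion.

If $(y_0,u_0)\sim\nu\in\mathcal M(\sigma)$, (A.2) gives $h\int q_\sigma d\nu\le\mathbb E\log M_h$. Hence $\int q_\sigma d\nu\le\lambda(\sigma)$.

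Conversely, let $v_0$ be uniform on the unit sphere given $y_0$. Then $\mathbb E\log|v_h|\ge\mathbb E\log M_h-c_n$, for a constant $c_n$. The averages over $t\in[0,h]$ of the distributions of $(y_t,u_t)$ have a limit point $\nu$ in $\mathcal N$. It satisfies (A.3), and $\int q_\sigma d\nu=\lambda(\sigma)$ by (A.2). ∎

### A.2 Preliminary Lemmas

From now on, $n\ge2$ and $\epsilon_0\in(0,1)$ is fixed. We call *local* a representation $D\,\mathrm{Exp}A$, where $A(y)$ is smooth, skew-symmetric and compactly supported, with $\sup\|A\|<\epsilon_0$. It has the properties required at the end of Proposition 2. If $\sigma$ is local, then so is $\sigma\,\mathrm{Exp}\tilde A$, for any such field $\tilde A$ with $\sup\|\tilde A\|$ small enough.

We call *rotation operator* a finite sum:
$$\mathcal PF=\sum_j(\xi_j(y)'v)^2\,\big[c_j(y)'F_{vv}\,c_j(y)+d_j(y)'F_{vv}\,d_j(y)\big],$$
where the fields $\xi_j,c_j,d_j$ are continuous, $\xi_j$ has compact support, and $(c_j,d_j)$ is an orthonormal pair.

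The first lemma combines small and fast oscillations, as in Nash (1954), with perturbed test functions [see Evans (1989)].

**Lemma 1.** *Let $\sigma$ be local, $\mathcal P$ a rotation operator and $F$ a gauge. There exist local representations $\sigma_k$ and gauges $F_k$ such that $\mathcal L_{\sigma_k}F_k-(\mathcal L_\sigma+\mathcal P)F\to0$ uniformly.*

**Proof:** Write $c=\sigma\tilde c$, $d=\sigma\tilde d$ and $B=\tilde c\tilde d'-\tilde d\tilde c'$. Then $cc'+dd'=\sigma BB'\sigma'$. We can freeze the coefficients by a fine partition of unity made of squares, with a uniformly small error. Thus we may assume that
$$\mathcal PF=\sum_j\chi_j(y)^2(\xi_j'v)^2\,\mathrm{Tr}(\sigma B_jB_j'\sigma'F_{vv}),$$
with $\chi_j\in C_c^\infty$, constant vectors $\xi_j\ne0$ and constant skew-symmetric matrices $B_j$.

Choose $t_j>0$ such that the vectors $\omega_j=t_j\xi_j$ have distinct lengths. Set $\sigma_k=\sigma\,\mathrm{Exp}A_k$, with $A_k=\sum_j\frac{2}{kt_j}\chi_j\sin(k\omega_j'y)B_j$. Then $\sigma_k=\sigma+O(1/k)$ and
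$$\partial_v\sigma_k=\partial_v\sigma+2\sum_j\chi_j\cos(k\omega_j'y)(\xi_j'v)\,\sigma B_j+O(\|v\|/k).$$
We substitute in (A.1) and linearize the products of cosines:
$$\mathcal L_{\sigma_k}F=(\mathcal L_\sigma+\mathcal P)F+\sum_\omega\cos(k\omega'y)\,f_\omega+O(1/k).$$
The sum is over the nonzero vectors $\omega_j$, $2\omega_j$ and $\omega_i\pm\omega_j$, $i\ne j$. The $f_\omega$ are test functions that do not depend on $k$. Now take
$$F_k=F+\frac2{k^2}\sum_\omega\cos(k\omega'y)\,\frac{f_\omega}{\omega'\Sigma\omega}.$$
The coefficients of $\mathcal L_{\sigma_k}$ are locally bounded, uniformly in $k$. Hence the added term contributes $-\sum_\omega\cos(k\omega'y)f_\omega+O(1/k)$. ∎

For a local $\sigma$, let us define:
$$V(\sigma)=\inf_{\mathcal P,F}\int\max_u(\mathcal L_\sigma+\mathcal P)F\,d\pi,\qquad U(\sigma)=\sup_{\mathcal P,F}\int\min_u(\mathcal L_\sigma+\mathcal P)F\,d\pi.$$

**Lemma 2.** *If $\sigma_0,\sigma_1$ are local and $V(\sigma_0)<c<U(\sigma_1)$, then $c=\lambda(\sigma)$ for some local $\sigma$.*

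**Proof:**

**(i) Reduction.** Let $I(\sigma)=\{\int q_\sigma d\nu:\nu\in\mathcal M(\sigma)\}$. By (A.3), $\int q_\sigma d\nu=\int\mathcal L_\sigma F\,d\nu$ for every gauge $F$ and every $\nu\in\mathcal M(\sigma)$. By Lemma 1, we may therefore assume that $\max I(\sigma_0)<c<\min I(\sigma_1)$.

Suppose that $\sigma_k\to\sigma$ in $C^1$, with $\sigma_k=\sigma$ outside a fixed compact set. By (A.1), (A.3) and the compactness of $\mathcal N$, any sequence of elements of $I(\sigma_k)$ is bounded and has its limit points in $I(\sigma)$. Hence the two strict inequalities are preserved under small perturbations of this type. Moreover, $\lambda$ is continuous along such perturbations wherever $\mathcal M(\sigma)$ is a singleton.

**(ii) A condition for uniqueness.** Given a state $y^*$, consider the fields that vanish at $y^*$ in the Lie algebra generated by $X_1,\dots,X_n$. Their Jacobians at $y^*$ form a matrix Lie algebra $\mathfrak h$. We say that $\sigma$ is *rich* at $y^*$ if $\mathfrak h$ contains all $n\times n$ matrices.

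In that case, the $\hat X_i$ and their brackets span the tangent space of $\mathcal Z$ on $\mathcal O\times\mathbb P^{n-1}$, for some ball $\mathcal O$ around $y^*$. On this connected set, any nonnegative solution of the adjoint equation $\mathcal L_\sigma^*\nu=0$ has a smooth density [Hörmander (1967)]. This density is either zero or everywhere positive, by the strong maximum principle [Bony (1969)]. Since $\pi(\mathcal O)>0$, two elements of $\mathcal M(\sigma)$ cannot be mutually singular. Therefore $\mathcal M(\sigma)$ is a singleton.

**(iii) Richness is obtained by a small perturbation.** Take affine coordinates $z$ centered at $y^*$ in which $\sigma(0)=Id$, with canonical basis $(\iota_i)$. Let $i\ne j$, and let $p$ be a homogeneous polynomial of degree $d+1\ge2$. Multiply $\sigma$ on the right by $\mathrm{Exp}[t\,p(z)(\iota_i\iota_j'-\iota_j\iota_i')]$.

A bracket of length $l$ changes by $O(\|z\|^{d+2-l})$. Thus the brackets of length at most $d$ keep their values and Jacobians at $0$. The bracket $(\mathrm{ad}X_i)^dX_j$ changes by
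$$t\,\partial_i^{d-1}(\partial_ip\;\iota_i+\partial_jp\;\iota_j)+O(\|z\|^2).$$
This is $tEz+O(\|z\|^2)$, where $E=\iota_i\iota_i'$ if $p=z_i^{d+1}/(d+1)!$, and $E=\iota_i\iota_j'+\iota_j\iota_i'$ if $p=z_i^dz_j/d!$. After subtracting a constant combination of $X_1,\dots,X_n$, we get an element $E_0+tE$ of $\mathfrak h$, with $E_0$ independent of $t$. For large $t$, $\mathfrak h$ thus contains a matrix arbitrarily close to $E$.

We repeat this step with $d=1,2,\dots,n(n+1)/2$, once for each element $E$ of the standard basis of symmetric matrices. No step destroys the elements obtained earlier. Symmetric matrices and their commutators span all matrices, and this spanning property is open. Hence the final representation is rich at $y^*$. Finally, we cut off the polynomials outside a ball of radius $\rho$. Since their degrees are at least two, the perturbation is $O(\rho)$ in $C^1$.

**(iv) Conclusion.** We may now assume that $\sigma_0=D\,\mathrm{Exp}A_0$ is rich at $y_0^*$ and that $\sigma_1=D\,\mathrm{Exp}A_1$ is rich at $y_1^*\ne y_0^*$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $0$ near $y_0^*$ and to $1$ near $y_1^*$. Join $A_0$ to $(1-\chi)A_0+\chi A_1$, and then to $A_1$, by two segments. Every representation on this path is local, and is rich at one of the two states. Thus $\lambda$ is continuous on the path and takes the value $c$. ∎

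We call *pin* at $y$ a unit vector $e$, together with a basis $a_1,\dots,a_{n-1}$ of $e^\perp$ made of unit vectors, not necessarily orthogonal. For $v=v_0e+\sum_{i\ge1}v_ia_i$, we set:
$$r=\sum_{i\ge1}|v_i|,\qquad N=\sqrt{v_0^2+r^2},\qquad\vartheta=\frac r{N^3}\sum_{i\ge1}v_i^2,\qquad\mathcal P_y=\sum_{i\ge1}v_i^2\Big(\frac{\partial^2}{\partial v_0^2}+\frac{\partial^2}{\partial v_i^2}\Big).$$
The function $\vartheta$ is nonnegative and vanishes only in direction $e$. If the pin is continuous in $y$, and $\psi\ge0$ is continuous with compact support, then $\psi\mathcal P_y$ is a rotation operator. We smooth $r$ and $N$ by
$$r_\eta=\sum_{i\ge1}z_i,\qquad z_i=\Big(v_i^2+\eta^2\sum_{j\ge0}v_j^2\Big)^{1/2},\qquad N_\eta=\sqrt{v_0^2+r_\eta^2}.$$

**Lemma 3.** *As $\eta\to0$, we have, uniformly in $v\ne0$:*
$$N_\eta/N\to1,\qquad r_\eta/N_\eta\to r/N,\qquad\mathcal P_y\log N_\eta\to0,\qquad\mathcal P_y(r_\eta/N_\eta)\to-\vartheta.$$

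**Proof:** By homogeneity, we can take $\sum_{j\ge0}v_j^2=1$. Then $z_j\ge\eta$ and $r_\eta=r+O(\eta)$. Fix $i$ and differentiate in the variables $(v_0,v_i)$.

For $j\ne i$, the first two derivatives of $z_j$ are $O(\eta)$. The Hessian of $z_i$ is $O(\eta^2/z_i^3)$, so that its product with $v_i^2$ is $O(\eta)$. Moreover, $\partial z_i/\partial v_0=O(\eta)$ and $v_i^2[(\partial z_i/\partial v_i)^2-1]=O(\eta^2)$. Hence, for any function $\Psi$ that is smooth outside the origin of the plane:
$$\mathcal P_y\Psi(v_0,r_\eta)=\Big(\sum_{i\ge1}v_i^2\Big)(\Psi_{11}+\Psi_{22})(v_0,r)+O(\eta).$$
In the variables $(v_0,r)$, the Laplacians of $\log N$ and $r/N$ are $0$ and $-r/N^3$. ∎

### A.3 Proof of Proposition 2 for $n=2$

Let $e=\cos\theta\,X_1+\sin\theta\,X_2$, where $X_1,X_2$ are the columns of $D$ and $\theta(y)$ is smooth. Complete it into a smooth orthonormal pin. Let $\psi\in C_c^\infty$ be nonnegative, and take
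$$\mathcal P=K\psi\mathcal P_y,\qquad F=\ell\pm\frac CK\,\psi\,\frac{r_\eta}{N_\eta}.$$
Since $\log|v|$ is harmonic in the plane, $\mathcal P\ell=0$. Let $K\to\infty$, and then $\eta\to0$. By Lemma 3, $(\mathcal L_D+\mathcal P)F$ converges uniformly to $S(u,u)\mp C\psi^2\vartheta$. Next let $C\to\infty$, and then let $\{\psi>0\}$ increase to $\mathbb R^2$. By dominated convergence, the two choices of sign give:
$$V(D)\le\int S(e,e)\,d\pi\le U(D).$$
Any measurable angle $\theta$ is an almost everywhere limit of smooth angles. We apply this to measurable eigenvectors associated with $s_-$ and with $s_+$. We get $V(D)\le\underline\lambda$ and $U(D)\ge\overline\lambda$, and we conclude by Lemma 2. ∎

### A.4 Resetting the Direction of the Response

In this section, $n\ge3$, $\sigma$ is local and $\mathcal L=\mathcal L_\sigma$. Our objective is Lemma 6. We first use the fact that many tiny traps act as a Poisson clock, an idea borrowed from the homogenization of perforated domains [see Cioranescu and Murat (1997)].

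**Lemma 4.** *For every gauge $F$, we have $V(\sigma)\le\int\beta\,d\pi$, where*
$$\beta(y)=\inf\ \max_{v\ne0}\big\{\mathcal LF(y,v)+R\,[F(y,e)+\log N(v)-F(y,v)]\big\},$$
*and the infimum is over all $R\ge0$ and all pins at $y$.*

**Proof:**

**(i) Localization.** Pins can be transported from $y^*$ to $y$ by the isometry $\sigma(y)\sigma(y^*)^{-1}$. Hence $\beta$ is an infimum of continuous functions, and is upper semicontinuous. By taking $R=0$ on the one hand and $v=e$ on the other, we see that $|\beta|\le\max_u|\mathcal LF|$, which is continuous and integrable. It is therefore enough to prove that $V(\sigma)\le\int\bar\beta\,d\pi$ for every continuous integrable $\bar\beta>\beta$.

Fix $y^*$. Let $x=\sigma(y^*)^{-1}(y-y^*)/\rho$, and let $E_\rho$ be the ellipsoid $\{\|x\|\le1\}$. For every small $\rho$, we construct a gauge $\tilde F$ and a rotation operator $\tilde{\mathcal P}$, with $\tilde F-F$ and $\tilde{\mathcal P}$ supported in $E_\rho$, such that:
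$$\int_{E_\rho}\max_u(\mathcal L+\tilde{\mathcal P})\tilde F\,d\pi\le\int_{E_\rho}\bar\beta\,d\pi. \tag{A.4}$$
This will prove the lemma. Indeed, by Vitali's covering theorem, finitely many disjoint ellipsoids of this kind cover all but a set on which $\max_u|\mathcal LF|+|\bar\beta|$ has an arbitrarily small integral. We then add the corresponding modifications.

**(ii) The gauge inside the trap.** Choose $R$ and a pin at $y^*$ for which the maximum, denoted $\beta^*$, is smaller than $\bar\beta(y^*)$. If $R=0$, no modification is needed. Otherwise, fix $\epsilon>0$ with $\beta^*+5R\epsilon<\bar\beta(y^*)$.

The function $F(y^*,v)-F(y^*,e)-\log N(v)$ is continuous on $\mathbb P^{n-1}$ and vanishes at $e$. Thus it is at most $\epsilon+K\epsilon\vartheta$, for some $K>0$. Set
$$G(v)=F(y^*,e)+\log N_\eta+\epsilon\,r_\eta/N_\eta .$$
By Lemma 3, we can fix $\eta$ so small that:
$$G\le F(y^*,e)+\log N+2\epsilon,\qquad K\mathcal P_{y^*}G+F(y^*,\cdot)-G\le2\epsilon. \tag{A.5}$$

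**(iii) The trap.** On the punctured unit ball, the function
$$g_1(x)=\frac{\|x\|^2}n+\frac{2\|x\|^{2-n}}{n(n-2)}-\frac1{n-2}$$
is nonnegative and has Euclidean Laplacian $2$. It tends to infinity at $0$, and it vanishes with its gradient on the unit sphere. Let $g(y)$ be $R\rho^2g_1(x)$, multiplied by a smooth cutoff that goes from $1$ to $0$ in the layer $1-2\rho\le\|x\|\le1-\rho$. In this layer, $Lg$ is bounded uniformly in $\rho$. For $0<\|x\|<1-2\rho$, we have $Lg=R+O(\rho\|x\|^{1-n})$.

Let $\Psi$ be smooth, concave and nondecreasing, with $\Psi(t)=t$ for $t\le1-\epsilon_1$, and constant for $t\ge1$. The function $\phi=\Psi(g)$ is smooth and supported in $E_\rho$. We have
$$L\phi=\Psi'(g)Lg-\Theta,\qquad\Theta=-\tfrac12\Psi''(g)\,g_y'\Sigma g_y\ge0.$$
Moreover, $0\le1-\phi\le\epsilon_1$ wherever $\Theta>0$.

As $\rho\to0$, $\Psi'(g)\to1$ for every $x\ne0$. Since $\|x\|^{1-n}$ is integrable, the $\pi$-mean over $E_\rho$ of
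$$\mathcal E=|L\phi+\Theta-R|+\phi+\|\phi_y\|$$
tends to zero. Since $\int L\phi\,d\pi=0$, the mean of $\Theta$ tends to $R$.

**(iv) Conclusion.** Take $\tilde F=F+\phi\,(G-F)$ and $\tilde{\mathcal P}=K\Theta\mathcal P_y$, with the transported pin. Then:
$$(\mathcal L+\tilde{\mathcal P})\tilde F=[\mathcal LF+R(G-F)]+\Theta\,[K\mathcal P_yG+F-G+K(1-\phi)\mathcal P_y(F-G)]+O(\mathcal E).$$
By (A.5), the first bracket is at most $\beta^*+2R\epsilon+o(1)$, uniformly on $E_\rho$ and in $v$. If $\epsilon_1$ is fixed small enough, the second bracket is at most $3\epsilon+o(1)$ wherever $\Theta>0$. The mean of the maximum over $u$ is thus at most $\beta^*+5R\epsilon+o(1)$. This proves (A.4). ∎

Let us now consider a smooth unit field $e(y)$, equal to $X_1$ outside a compact set, and write $P=P_{e(y)}$. We complete it into a pin that is measurable in $y$. For $w\in e(y)^\perp$ and $\zeta\sim N(0,Id)$, we define:
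$$\gamma_y(w)=\tfrac12\big(r(w)^2-|w|^2\big)\ge0,\qquad\Gamma_y=\sum_i\zeta_i\,P[e,X_i](y).$$

**Lemma 5.** *If $\gamma_y(w)\le C_0|w|^2$ for some constant $C_0$, then*
$$V(\sigma)\le\int\big[q_\sigma(y,e)+\mathbb E\,\gamma_y(\Gamma_y)\big]\,d\pi.$$

**Proof:**

**(i) Duality.** We may assume $V(\sigma)>-\infty$. For a unit vector $u$, we have $\log N(u)=\frac12\log[1+2\gamma_y(Pu)]\le\gamma_y(Pu)$. Let $\mathcal B$ be an open ball and $R>0$. By Lemma 4:
$$V(\sigma)\le\inf_f\max_{\nu\in\mathcal N}\int\big\{q_\sigma+\mathcal Lf+R\,1_{\mathcal B}(y)\,[f(y,e)-f(y,u)+\gamma_y(Pu)]\big\}\,d\nu .$$
The integral is affine in the test function $f$. It is affine and continuous in $\nu$, on a compact convex set. Hence the infimum and the maximum can be exchanged [Fan (1953)]. The infimum over $f$ is $-\infty$, unless the linear part in $f$ is zero. Therefore, there exists $\nu_R\in\mathcal N$ such that:
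$$\int\mathcal Lf\,d\nu_R=R\int_{\mathcal B}[f(y,u)-f(y,e)]\,d\nu_R\quad\text{for all test functions } f, \tag{A.6}$$
$$V(\sigma)\le\int q_\sigma\,d\nu_R+R\int_{\mathcal B}\gamma_y(Pu)\,d\nu_R. \tag{A.7}$$

**(ii) Second moment.** Let $f_0=|Pu|^2$ and $w=\langle u,e\rangle Pu$. Both are smooth on $\mathcal Z$. Along the flow of $\hat X_i$ started at $v=e(y)$, the derivative of $v-e(y)$ is $[e,X_i]$. Hence, at $u=e$:
$$w=0,\qquad\hat X_iw=P[e,X_i],\qquad\mathcal Lf_0=\mathbb E|\Gamma_y|^2.$$

Outside a compact set, $f_0=1-(D^{-1}v)_1^2/\|D^{-1}v\|^2$. Let $\chi\in C_c^\infty$ be equal to $1$ near $0$. By Assumption 2, the functions $\mathcal L[\chi(y/k)f_0]$, $k\ge1$, are dominated by one $\pi$-integrable function. Thus (A.6) extends to $f_0$:
$$R\int_{\mathcal B}|Pu|^2d\nu_R=\int\mathcal Lf_0\,d\nu_R .$$
The right-hand side is bounded in $R$. Therefore, over $\mathcal B$, the measure $\nu_R$ concentrates on $u=e(y)$ as $R\to\infty$. It follows that:
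$$\limsup_{R\to\infty}R\int_{\mathcal B}|Pu|^2d\nu_R\le\int_{\mathcal B}\mathbb E|\Gamma_y|^2d\pi+\int_{\mathcal B^c}\max_u|\mathcal Lf_0|\,d\pi. \tag{A.8}$$

**(iii) Limiting distribution.** By (A.8), the distributions of $(y,\sqrt R\,w)$ under $1_{\mathcal B}\nu_R$ are tight. Let $\pi(dy)\mu_y(dz)$ be a limit point, and $\hat\mu_y$ the characteristic function of $\mu_y$. Apply (A.6) to $f=R^{-1}\psi(y)\exp(\mathrm i\sqrt R\,t'w)$, with $\psi\in C_c^\infty(\mathcal B)$. We have
$$\mathcal Lf=-\tfrac12\psi\,\exp(\mathrm i\sqrt R\,t'w)\sum_j(t'\hat X_jw)^2+O(R^{-1/2}).$$
In the limit, $[1+\frac12\mathbb E(t'\Gamma_y)^2]\,\hat\mu_y(t)=1$ for almost every $y\in\mathcal B$. Thus $\mu_y$ is the distribution of $\sqrt\tau\,\Gamma_y$, where $\tau$ is an independent exponential variable with mean one.

**(iv) Conclusion.** The function $H_y(z)=C_0|Pz|^2-\gamma_y(Pz)$ is nonnegative, continuous, even and homogeneous of degree two in $z$. In particular, $H_y(u)\ge H_y(w)$. By truncation and (iii):
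$$\liminf_{R\to\infty}R\int_{\mathcal B}H_y(u)\,d\nu_R\ge\int_{\mathcal B}\mathbb E\,H_y(\Gamma_y)\,d\pi.$$
We subtract this inequality from $C_0$ times (A.8), and substitute in (A.7):
$$V(\sigma)\le\int_{\mathcal B}[q_\sigma(y,e)+\mathbb E\gamma_y(\Gamma_y)]\,d\pi+\int_{\mathcal B^c}\big(\max_u|q_\sigma|+C_0\max_u|\mathcal Lf_0|\big)d\pi.$$
It remains to let $\mathcal B$ increase to $\mathbb R^n$. ∎

**Lemma 6.** *We have $V(\sigma)\le\int\min_uq_\sigma(y,u)\,d\pi$.*

**Proof:** We construct a field $e$ and pins to which Lemma 5 applies.

**(i) Cells.** For an orthonormal pin, $\gamma_y(w)\le n|w|^2$. The integrand of Lemma 5 is then at most
$$k_e(y)=q_\sigma(y,e)+n\sum_i|P[e,X_i]|^2.$$
The function $k_{X_1}$ is integrable, by Assumption 2.

Near any state $y^*$, choose a smooth unit field $\tilde e$ such that, at $y^*$, the vector $\tilde e$ minimizes $q_\sigma(y^*,\cdot)$, satisfies $\langle\tilde e,X_1\rangle\ge0$, and has derivatives $\nabla_{X_i}\tilde e=P_{\tilde e}\nabla_{\tilde e}X_i$. This is possible, because these prescribed derivatives are orthogonal to $\tilde e$. Then $P_{\tilde e}[\tilde e,X_i]=0$ at $y^*$. Given $\epsilon>0$, on all small closed balls centered at $y^*$ we have
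$$k_{\tilde e}\le\min_uq_\sigma+\epsilon,\qquad\langle\tilde e,X_1\rangle>-1/2.$$
By Vitali's theorem, we can fix finitely many disjoint balls of this kind, outside which $|k_{X_1}|+|\min_uq_\sigma|$ has integral at most $\epsilon$.

**(ii) Layers.** Set $e=X_1$ outside the balls. In each ball, let $E(y,s)$ be the unit vector in direction $(1-s)X_1+s\tilde e$, and set $e=E(y,\psi(y))$. Here $\psi$ is smooth with values in $[0,1]$. It vanishes near the boundary, equals $1$ outside a boundary layer of width $\rho$, and has a gradient of order $1/\rho$. Outside the layers, we use orthonormal pins.

In a layer, $[e,X_i]$ is the sum of a bounded term and of $-(X_i\psi)\,\partial E/\partial s$. Hence:
$$\Gamma_y=T\zeta^*a+\Gamma^0,\qquad|\Gamma^0|\le C\|\zeta\|,\qquad0\le T\le C/\rho.$$
Here $a$ is a unit vector of $e^\perp$, and $\zeta^*$ is the component of $\zeta$ along a unit vector. Constants denoted $C$ do not depend on $\rho$ or $y$. Where $T\le1$, we use an orthonormal pin, and $\mathbb E\gamma_y(\Gamma_y)\le C$.

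**(iii) Oblique pins.** Where $T>1$, set $\alpha=T^{-3/5}$. Let $p_1,\dots,p_{n-1}$ be the vertices of a regular simplex inscribed in the unit sphere of $\{e,a\}^\perp$, chosen measurably in $y$. This simplex contains the ball of radius $1/n$. We use the pin
$$a_i=(a+\alpha p_i)/\sqrt{1+\alpha^2},\quad i=1,\dots,n-1.$$
Write $\Gamma_y=xa+z$, with $z\perp a$. Then $|z|\le C\|\zeta\|$ and $|x-T\zeta^*|\le C\|\zeta\|$. There are two cases:

- If $n|z|\le\alpha|x|$, all the coordinates of $\Gamma_y$ in the basis $(a_i)$ have the same sign. Then $r^2=(1+\alpha^2)x^2$, and $\gamma_y\le\alpha^2x^2$.
- Otherwise, $r\le C(|x|+|z|/\alpha)\le C\|\zeta\|/\alpha$. This case implies $|\zeta^*|\le C\|\zeta\|/(\alpha T)$.

The length and the direction of $\zeta$ are independent, so that $\mathbb E[\|\zeta\|^2\,1_{|\zeta^*|\le\theta\|\zeta\|}]\le C\theta$ for all $\theta>0$. We deduce:
$$\mathbb E\gamma_y(\Gamma_y)\le C(\alpha^2T^2+\alpha^{-3}T^{-1})=2C\,T^{4/5}.$$

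For fixed $\rho$, $\alpha$ is bounded away from zero, and Lemma 5 applies. The layers have probability $O(\rho)$, and $q_\sigma$ is bounded on them. Their contribution is therefore $O(\rho^{1/5})$, and
$$V(\sigma)\le\int\min_uq_\sigma\,d\pi+2\epsilon+O(\rho^{1/5}).$$
We let $\rho\to0$, and then $\epsilon\to0$. ∎

### A.5 Proof of Proposition 2 for $n\ge3$

By Lemma 2, it is enough to show that $U(D)=+\infty$, and that the infimum of $V(\sigma)$ over local representations is at most $\underline\lambda$.

**(i) No upper bound.**

Let $\chi\in C_c^\infty$ be nonzero, and let $X_i$ be the columns of $D$. Consider the rotation operator
$$\mathcal PF=K\chi^2\sum_l\sum_{i<j}\langle X_l,v\rangle^2\,(X_i'F_{vv}X_i+X_j'F_{vv}X_j).$$
The Laplacian of $\log|v|$ in $v$ is $(n-2)/|v|^2$. Hence $\mathcal P\ell=K(n-1)(n-2)\chi^2$. With $F=\ell$ and $K\to\infty$, we get $U(D)=+\infty$.

**(ii) The lower bound is approached.**

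By Lemma 6, we need local representations for which $\int\min_uq_\sigma\,d\pi$ is close to $\underline\lambda$.

At a state $y^*$, let $u^*$ be a unit vector with $S(u^*,u^*)=s_-(y^*)$. Choose a constant vector $\xi$ with $\xi'u^*=1$. Let $B$ be the value at $y^*$ of the skew-symmetric matrix $D^{-1}\Omega_D(u^*)D$. Then $\Omega_D(u^*)-DBD^{-1}$ vanishes at $y^*$. Given $\epsilon>0$, on all small balls centered at $y^*$ we have
$$\frac{S(u^*,u^*)+\frac12|\Omega_D(u^*)-DBD^{-1}|^2}{|u^*|^2}\le s_-+\epsilon. \tag{A.9}$$
Fix finitely many disjoint balls of this kind, outside which $\max_u|q_D|+|s_-|$ has integral at most $\epsilon$.

In each ball, we take
$$A=-k^{-1}\chi(y)\,\varphi(k\xi'y)\,B.$$
The smooth cutoff $\chi$ is supported inside the ball. The function $\varphi$ is smooth and periodic, with $\varphi'=1$ outside a small fraction of the period. For large $k$, the representation $\sigma=D\,\mathrm{Exp}A$ is local, and
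$$\Omega_\sigma(v)=\Omega_D(v)-\chi\,\varphi'(k\xi'y)\,(\xi'v)\,DBD^{-1}+O(\|v\|/k).$$
For large $k$, there are two cases:

- Where $\chi=\varphi'=1$, the direction $u^*$ and (A.9) give $\min_uq_\sigma\le s_-+2\epsilon$.
- In the rest of the ball, any direction with $\xi'u=0$ gives $\min_uq_\sigma\le\max_uq_D+1$.

The second bound does not depend on $\chi$ or $\varphi$. By choosing these two functions, and then $k$, we can make the probability of the second region arbitrarily small. Therefore $\int\min_uq_\sigma\,d\pi\le\underline\lambda+4\epsilon$. This completes the proof of Proposition 2. ∎
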